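# On the Role of Infeasible Stationary Points for Penalty and Lagrange Multiplier Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Guddat, Guerra and Nowack showed that a regular penalty embedding connects an arbitrary starting point with a stationary point of a nonlinear program if the Enlarged Mangasarian-Fromovitz Constraint Qualification holds. That condition forces the feasible set to be contractible. We replace it by a condition that is necessary and sufficient for generic constraints.

The embedding works on a ball and bounds its auxiliary variables. We assume that this bound is large, that the feasible points in the ball are interior to it and satisfy the ordinary Mangasarian-Fromovitz condition, and that the infeasible stationary points of the squared constraint violation on the ball are nondegenerate. If all these points have odd Morse index, then, for every $C^2$ objective, a connected set of stationary points leads from every interior starting point to a stationary point of the program. Under the usual regularity assumption one obtains a path. If one of the points has even index, then every starting point fails for some polynomial objective.

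The same alternative holds for the Lagrange multiplier embedding, without any convexity, provided that its stationary points are defined with min-max signs. The new class contains feasible sets with any number of components and spheres of even dimension.

## 1 Introduction

Let $f\in C^2(\mathbb R^n,\mathbb R)$, $h\in C^2(\mathbb R^n,\mathbb R^m)$ and $g\in C^2(\mathbb R^n,\mathbb R^s)$. Our subject is the problem

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\le 0\}.$$

An embedding of $(P)$ is a family of problems $P(t)$, $t\in[0,1]$, such that $P(0)$ has a known stationary point and $P(1)$ yields stationary points of $(P)$. A pathfollowing method tries to get from $t=0$ to $t=1$ within the set of stationary points. Guddat, Guerra and Nowack [10] ask when this succeeds from an arbitrary starting point. For two of their embeddings we answer the question for generic constraints.

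Fix a closed ball $E=\{x\mid e(x)\le0\}$, where $e(x)=\|x-x^c\|^2-r_E^2$ and $r_E>0$. This is the set $E(p)$ of [10], written so that it does not move with the starting point. Put $\|u\|_A^2:=u^TAu$, $\hat v:=v-v^0$, $\hat w:=w-w^0$ and

$$H:=th(x)+(1-t)\hat v,\qquad G:=tg(x)+(1-t)(w-w^1).$$

The *penalty embedding* has the variables $y=(x,v,w)$ and reads

$$P_1(t):\qquad \min\{F_1(y,t)\mid y\in M_1(t)\},$$

where

$$\begin{aligned}
F_1&:=tf(x)+(1-t)\|x-x^0\|_A^2+\|\hat v\|_B^2+\|\hat w\|_C^2,\\
M_1(t)&:=\{y\mid H=0,\ G\le0,\ e(x)\le0,\ \|\hat v\|^2+\|\hat w\|^2\le q\}.
\end{aligned}$$

The *Lagrange multiplier embedding* $P_3(t)$ (we keep the numbering of [10]) has the variables $y=(x,v,w,z)$, where $z=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^s$. With $\hat z:=z-z^0$, it is given by

$$\begin{aligned}
F_3&:=F_1+t(\lambda^TH+\mu^TG)-(1-t)\|\hat z\|_\Theta^2,\\
M_3(t)&:=\{y\mid H=0,\ G\le0,\ e(x)\le0,\ \mu\ge0,\ \|\hat v\|^2+\|\hat w\|^2+\|\hat z\|^2\le q\}.
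\end{aligned}$$

We have set to zero two linear perturbation terms that [10] allows in the last constraint.

The stationary points of $P_1(t)$ are its Karush-Kuhn-Tucker (KKT) points. A point is called stationary for $P_3(t)$ if it solves the KKT system on $M_3(t)$ with $\nabla_yF_3$ replaced by

$$V_3:=(\nabla_{(x,v,w)}F_3,\ -\nabla_zF_3).$$

These are the first-order conditions for minimizing in $(x,v,w)$ and maximizing in $z$, with one multiplier for the shared constraint, as in Rosen [18]. This differs from [10], where the signs belonging to minimization are used for all variables. The two notions agree wherever the constraints involving $z$ are inactive.

Let $\Sigma_{\rm stat}$ be the set of pairs $(y,t)$, $t\in[0,1]$, with $y$ stationary at $t$. Let $y^0=(x^0,v^0,w^0)$ or $y^0=(x^0,v^0,w^0,z^0)$, respectively. We call an embedding *successful* if a connected subset of $\Sigma_{\rm stat}$ contains $(y^0,0)$ and a point with $t=1$. We assume:

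- (B1) $M\cap\partial E=\emptyset$, and the Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds at each point of $M\cap E$.
- (B2) $x^0\in\operatorname{int}E$, the matrices $A,B,C,\Theta$ are symmetric and positive definite, $d:=w^1-w^0>0$ componentwise, and $q>0$. For $P_3(t)$ we also require $\mu^0>0$ and $q>\|\mu^0\|^2$.

Our condition concerns the constraint violation
$$\varphi(x):=\tfrac12\|h(x)\|^2+\tfrac12\|g(x)^+\|^2 .$$
Put $T_x:=\mathbb R^n$ for $x\in\operatorname{int}E$ and $T_x:=\nabla e(x)^\perp$ for $x\in\partial E$.

**Definition 1.1** A point $x\in E\setminus M$ is an *infeasible stationary point* if
$$\nabla\varphi(x)+\rho\nabla e(x)=0\quad\text{for some }\rho\ge0\text{ with }\rho e(x)=0.$$
It is *nondegenerate* if $g_j(x)\ne0$ for all $j$, if $\rho>0$ in case $x\in\partial E$, and if $D^2(\varphi+\rho e)(x)$ is nonsingular on $T_x$. Its *index* is the number of negative eigenvalues of this form on $T_x$. □

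Nondegeneracy is a generic property (Theorem 3.7). The regularity notion in the next statement is recalled in Section 2.

**Theorem 1.2** *Assume (B1) and (B2), and let $i\in\{1,3\}$.*

- (i) *Suppose that every infeasible stationary point is nondegenerate and has odd index. Then there is a $q_0$, depending only on $h$, $g$, $E$ and a bound for $\|d\|$, with the following property. For all $q>q_0$, all $f\in C^2$ and all $x^0\in\operatorname{int}E$, the embedding $P_i(t)$ is successful, and the $x$-component of every stationary point of $P_i(1)$ is a stationary point of $(P)$. If $P_i(t)$ is KH-regular with respect to $(0,1]$, the connection is made by a piecewise $C^1$ path.*
- (ii) *Suppose that some nondegenerate infeasible stationary point has even index. Then, for every $x^0\in\operatorname{int}E$ and all sufficiently large $q$, there is a polynomial $f$ for which $P_i(t)$ is not successful. The failure persists under perturbations of $f$ that are $C^1$-small on $E$ and under small perturbations of $x^0,w^1,z^0,q$.*

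Thus, for generic constraints and large $q$, either every starting point works for all objectives, or none does.

The closest earlier result is Theorem 3.5 of [10], which builds on [8, 9]. It yields a path for the penalty and the exact penalty embedding with regular $C^3$ data under the Enlarged MFCQ (EnMFCQ). The EnMFCQ excludes infeasible stationary points altogether (Remark 3.6). It also makes $M_1(1)$ homeomorphic to a convex set [10, Corollary 3.3], so that $M$ is contractible. For the multiplier embedding, [4, 10] offer no guarantee beyond convex problems.

Later work in this line keeps the MFCQ on all of the moving feasible sets [1], uses jumps [11], or studies generic regularity [2]. Probability-one and combined homotopies [7, 16, 19] rely on convexity, growth or normal cone conditions. The jump-free existence results known to us all exclude every possible end of the curve other than a solution. We allow other ends and determine which of them can be reached.

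The tools are classical. The orientation of homotopy paths is used, for example, in [5] and, for parametric programs, in [15]. The index changes along curves of critical points are described in [14], and the role of MFCQ violations as boundary points of $\Sigma_{\rm stat}$ in [12, 14]. The normalized Fritz John system appears in [17]. For part (ii) we use the holonomic approximation theorem of Eliashberg and Mishachev [6].

## 2 Theoretical background

A general one-parametric problem $P(t)$ consists of a vector field $V\in C^1(\mathbb R^{\bar n}\times\mathbb R,\mathbb R^{\bar n})$ and the sets

$$M(t)=\{y\in\mathbb R^{\bar n}\mid c_k(y,t)=0,\ k\in\bar I,\quad c_k(y,t)\le0,\ k\in\bar J\},$$

defined by finitely many $C^2$ functions. For an optimization problem, $V$ is the gradient of the objective.

A vector $\nu$ is *admissible* at $(y,t)$ if $y\in M(t)$ and if $\nu_k\ge0$ and $\nu_kc_k(y,t)=0$ for $k\in\bar J$. We write $\ell:=\sum_k\nu_kc_k$. The point $y$ is *stationary* if $V+\nabla_y\ell=0$ for an admissible $\nu$. An admissible $\nu\neq0$ with $\nabla_y\ell=0$ is a *singular multiplier*. By the theorem of the alternative, the MFCQ fails at $y\in M(t)$ exactly when a singular multiplier exists. LICQ means that the active gradients are linearly independent.

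Let $T$ be the orthogonal complement of the active gradients. For a square matrix $L$ put $L|_T:=W^TLW$, where the columns of $W$ are an orthonormal basis of $T$. If $T=\{0\}$, let $\det L|_T:=1$. If the columns of $\mathcal A$ form a basis of $T^\perp$, then

$$\det\begin{pmatrix}L&\mathcal A\\-\mathcal A^T&0\end{pmatrix}=\det(\mathcal A^T\mathcal A)\,\det L|_T. \tag{2.1}$$

To see this, use orthonormal coordinates adapted to $T^\perp\oplus T$ and exchange the first and third block columns.

For $\eta\in\mathbb R^{\bar I\cup\bar J}$ put $\nu_k(\eta):=\eta_k$ if $k\in\bar I$, and $\nu_k(\eta):=\eta_k^+$ if $k\in\bar J$. The zeros of the Kojima mapping

$$\mathcal H(y,\eta,t):=\Big(V+\sum_k\nu_k(\eta)\nabla_yc_k,\ \ \eta-\nu(\eta)-c\Big)$$

correspond to the stationary points together with their multipliers. The signs of the $\eta_k$, $k\in\bar J$, divide the domain into closed cells on which $\mathcal H$ is $C^1$.

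The problem is *KH-regular* with respect to an interval if, at each zero with $t$ in that interval, the restriction of $\mathcal H$ to every face containing the zero has a surjective derivative. Near such a zero, $\mathcal H^{-1}(0)$ is a one-dimensional, piecewise $C^1$ ($PC^1$) manifold [15]. Regularity in the sense of Jongen, Jonker and Twilt implies KH-regularity [10, Remark 2.2].

We shall use three known results.

**Theorem 2.1** (cf. [3]).

- (a) *If a connected component of a compact metric space misses a closed set, then it lies in an open and closed subset that misses that set.*
- (b) *Let $\Omega$ be bounded and relatively open in $\mathbb R^k\times[0,\infty)$. Let $\Phi:\operatorname{cl}\Omega\to\mathbb R^k$ be continuous, with no zero on the relative boundary of $\Omega$. Then the Brouwer degree of $\Phi(\cdot,\omega)$ on the slice $\Omega_\omega$ does not depend on $\omega$.* □

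**Theorem 2.2** (parametric Sard theorem, cf. [13]). *Let $0$ be a regular value of a $C^k$ mapping $\Phi(\zeta,\pi)\in\mathbb R^l$, where $k\ge1$ and $k>\dim\zeta-l$. Then $0$ is a regular value of $\Phi(\cdot,\pi)$ for almost all $\pi$.* □

**Theorem 2.3** ([6], Theorem 1.2.1 and its relative version, for 1-jets of functions). *Let $S_0\subseteq S$ be compact subcomplexes of a smooth triangulation of $\mathbb R^n$, with $\dim S<n$. Let $X$ be a smooth vector field and $f_0$ a smooth function with $X=\nabla f_0$ near $S_0$. For every $\delta>0$ there are a diffeomorphism $\psi$ of $\mathbb R^n$ and a smooth function $\hat f$, defined near $\psi(S)$, such that*

- *$\|\psi(x)-x\|<\delta$ for all $x$, and $\|\nabla\hat f-X\|<\delta$ on $\psi(S)$;*
- *$\psi=\mathrm{id}$ and $\hat f=f_0$ near $S_0$.* □

## 3 On connecting curves

The existence theorem of [8] (see [10, Theorem 2.5]) requires the MFCQ on $M(t)$ for every $t$. We first show that violations of one kind are harmless.

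**Definition 3.1** A singular multiplier $\nu$ at $(y,t)$ is *odd* if $\nu_k>0$ for all active $k\in\bar J$, if the linear relations among the active gradients are just the multiples of $\nu$, and if

$$D_t\ell(y,t)\cdot\det\big(D_y^2\ell(y,t)|_T\big)<0.\qquad\square$$

**Theorem 3.2** *Assume:*

- (C1) *The sets $M(t)$, $t\in[0,1]$, lie in a common compact set.*
- (C2) *$P(0)$ has exactly one stationary point $y^0$. At $y^0$, the LICQ and strict complementarity hold, and $\det\big(D_y(V+\nabla_y\ell)|_T\big)>0$.*
- (C3) *The MFCQ holds on $M(0)$ and on $M(1)$.*
- (C4) *Every singular multiplier with $0<t<1$ is odd.*

*Then:*

- (a) *A compact connected subset of $\Sigma_{\rm stat}$ contains $(y^0,0)$ and a point with $t=1$.*
- (b) *If $P(t)$ is KH-regular with respect to $(0,1)$, there is a $PC^1$ curve in $\Sigma_{\rm stat}$ that starts at $(y^0,0)$ and along which $t\to1$. Its limit points are stationary for $P(1)$.*
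- (c) *If $P(t)$ is KH-regular with respect to $(0,1]$, this curve extends to a $PC^1$ path that ends at $t=1$.*

**Proof.** Consider the Fritz John mapping

$$\mathcal G(y,\eta,\sigma,t):=\Big(\sigma V+\sum_k\nu_k(\eta)\nabla_yc_k,\ \ \eta-\nu(\eta)-c,\ \ \sigma+\|\nu(\eta)\|^2-1\Big).$$

Let $Z$ be its zero set in $\{\sigma\ge0,\ 0\le t\le1\}$. By (C1), $Z$ is compact. Dividing the multipliers by $\sigma$ identifies $Z\cap\{\sigma>0\}$ homeomorphically with the zeros of $\mathcal H$ in $\{0\le t\le 1\}$. The zeros with $\sigma=0$, called *singular zeros*, correspond to the singular multipliers of norm one. By (C2) and (C3), $Z$ has exactly one point $\zeta^0$ with $t=0$, and all singular zeros have $0<t<1$.

*Step 1: two determinants.* At $\zeta^0$ and at the singular zeros we have $\eta_k\ne0$ for all $k\in\bar J$. Hence $\mathcal G$ is $C^1$ near these points. An inactive constraint contributes a unit column with its entry on the diagonal, so its row and column may be deleted. Let $\mathcal A$ be the matrix of active gradients and put $L:=\sigma D_yV+D_y^2\ell$.

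At $\zeta^0$ the Jacobian with respect to $(y,\eta,\sigma)$ is

$$\begin{pmatrix}L&\mathcal A&V\\-\mathcal A^T&0&0\\0&2\nu^T&1\end{pmatrix},\qquad V=-\mathcal A\nu/\sigma .$$

Add the middle block column, multiplied by $\nu/\sigma$, to the last column. The latter becomes $(0,0,1+2\|\nu\|^2/\sigma)^T$. By (2.1) and (C2), the determinant is positive.

At a singular zero we differentiate with respect to $(y,\eta,u)$, where $u=-t$. Apply to the active rows and to the multiplier columns the same orthogonal transformation, taking $\nu$ to the last unit vector. This does not change the determinant. It turns $\mathcal A$ into $(\mathcal A',0)$, with $\mathcal A'$ of full column rank, and the Jacobian into

$$\begin{pmatrix}L&\mathcal A'&0&*\\-\mathcal A'^T&0&0&*\\0&0&0&D_t\ell\\0&0&2&0\end{pmatrix}.$$

The determinant is $-2D_t\ell\cdot\det(\mathcal A'^T\mathcal A')\det L|_T$, which is positive by (C4).

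By the implicit function theorem, $Z$ is, near each singular zero, a half-open arc parametrized by $\sigma\ge0$. In particular, there are only finitely many singular zeros.

*Step 2: the component $Z_0$ of $\zeta^0$ in $Z$ meets $\{t=1\}$.* Suppose not. By Theorem 2.1(a), $Z_0$ lies in an open and closed subset $Z_1$ of $Z$ that misses $\{t=1\}$. Choose a bounded neighbourhood $\Omega$ of $Z_1$, relatively open in $\{\sigma\ge0,\ t\ge0\}$, with
$$\operatorname{cl}\Omega\subset\{t<1\},\qquad Z\cap\operatorname{cl}\Omega=Z_1.$$
Parametrize the quadrant homeomorphically by

$$(\sigma,t)=(\omega+u^+,\ \omega+(-u)^+),\qquad u\in\mathbb R,\quad\omega\ge0.$$

By Theorem 2.1(b), the degree of $\mathcal G$ in the variables $(y,\eta,u)$ on $\Omega_\omega$ is independent of $\omega$. It vanishes for large $\omega$, because $\Omega_\omega$ is then empty.

For $\omega=0$ the zeros are $\zeta^0$, near which $u=\sigma$, and some of the singular zeros, near which $u=-t$. By Step 1 each of them contributes $+1$. Hence the degree is at least one, a contradiction.

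*Step 3: conclusions.* Collapse a short end piece of the arc at each singular zero of $Z_0$ onto the inner endpoint of that piece. This maps $Z_0$ continuously into $Z\cap\{\sigma>0\}$ and fixes the points with $t\in\{0,1\}$. Projecting the image to $(y,t)$ proves (a).

In case (b), the set $Z':=Z\cap\{\sigma>0,\ t<1\}$ is a one-dimensional manifold whose only boundary point is $\zeta^0$. The component $\Gamma$ of $\zeta^0$ in $Z'$ is therefore a half-line, and it is closed in $Z'$. Suppose that $t$ does not tend to $1$ along $\Gamma$. Then the end of $\Gamma$ has a cluster point in $Z\setminus Z'$ with $t<1$, that is, a singular zero. By Step 1, $\Gamma$ ends along the arc at this zero. Then $\operatorname{cl}\Gamma$ is open and closed in $Z$ and misses $\{t=1\}$, contrary to Step 2. So $t\to1$. The limit points have $\sigma>0$ by (C3), which proves (b).

In case (c), the zero set of $\mathcal H$ is a $PC^1$ manifold near such a limit point as well. The limit point is thus the second endpoint of the interval $\Gamma$ in this manifold. □

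We return to the two embeddings. Let $\alpha,\beta,\rho,\gamma,\kappa$ be the multipliers of $H=0$, $G\le0$, $e\le0$, $-\mu\le0$ and the last constraint, respectively. The stationarity equations are

$$t\nabla f+2(1-t)A(x-x^0)+t^2(Dh^T\lambda+Dg^T\mu)+t(Dh^T\alpha+Dg^T\beta)+\rho\nabla e=0,\tag{3.1}$$
$$2B\hat v+t(1-t)\lambda+(1-t)\alpha+2\kappa\hat v=0,\tag{3.2}$$
$$2C\hat w+t(1-t)\mu+(1-t)\beta+2\kappa\hat w=0,\tag{3.3}$$
$$-t(H,G)+2(1-t)\Theta\hat z-(0,\gamma)+2\kappa\hat z=0.\tag{3.4}$$

For $P_1(t)$, everything involving $z$ or $\gamma$ is to be omitted, here and below.

**Lemma 3.3** *Under (B1) and (B2), both embeddings satisfy (C1), (C2) and (C3). If $y$ is stationary for $P_i(1)$, then $x$ is stationary for $(P)$.*

**Proof.** (C1) is clear. At $t=0$ the equality constraint is $v=v^0$, and the inequalities are convex and strict at $y^0$. So the MFCQ holds on $M_i(0)$. The vector field at $t=0$ is the gradient of a strongly convex quadratic function with minimizer $y^0$. This gives (C2).

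At $t=1$ the constraints split into those on $x$ and convex constraints on $(v,w,z)$ that have a Slater point. So (B1) gives the MFCQ on $M_i(1)$.

Let $y$ be stationary at $t=1$. Then $x\in M$, and $\rho=0$ by (B1). For $i=1$, (3.1) is the KKT equation of $(P)$.

Let $i=3$. Equations (3.2) and (3.3) give $\hat v=0$ and $\hat w=0$. Suppose that $\kappa>0$. Then (3.4) gives $\lambda=\lambda^0$, and $\mu_j-\mu_j^0=g_j/(2\kappa)\le0$ whenever $\mu_j>0$. Hence $\|\hat z\|^2\le\|\mu^0\|^2<q$, which contradicts $\kappa>0$. So $\kappa=0$, $\gamma=-g$ and $\mu^Tg=0$. By (3.1), $x$ is stationary for $(P)$ with the multipliers $(\lambda+\alpha,\mu+\beta)$. □

For $0<t<1$ put $\tau:=(1-t)/t$ and

$$\varphi_\tau(x):=\tfrac12\|h(x)\|^2+\tfrac12\|(g(x)-\tau d)^+\|^2\ \le\ \varphi(x).$$

**Lemma 3.4** *Let $0<t<1$ and $y\in M_i(t)$. Let $(\alpha,\beta,\gamma,\kappa)\neq0$ satisfy the sign and complementarity conditions and*

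$$(1-t)\alpha+2\kappa\hat v=0,\qquad(1-t)\beta+2\kappa\hat w=0,\qquad2\kappa\hat z=(0,\gamma).\tag{3.5}$$

*Then $\kappa>0$, $\gamma=0$ and $z=z^0$. With $\kappa':=2\kappa t/(1-t)^2$ we have*

$$(\alpha,\beta)=\kappa'\big(h,(g-\tau d)^+\big),\qquad 2\varphi_\tau(x)=q\tau^2.$$

**Proof.** If $\kappa=0$, then all the multipliers vanish. So $\kappa>0$. If $\gamma_j>0$, then $\mu_j=0$ and $\gamma_j=-2\kappa\mu_j^0<0$, which is absurd. Thus $\gamma=0$ and $\hat z=0$.

By (3.5), $\tau\hat v=-\alpha/\kappa'$ and $\tau\hat w=-\beta/\kappa'$. The constraints $H=0$ and $G\le0$ therefore read $\alpha/\kappa'=h$ and $\beta/\kappa'\ge g-\tau d$. Complementarity gives $\beta/\kappa'=(g-\tau d)^+$. The last assertion says that the last constraint is active. □

**Lemma 3.5** *Under the assumptions of Theorem 1.2(i), there is a $q_0$ as described there such that (C4) holds for all $q>q_0$.*

**Proof.** A singular multiplier satisfies (3.5) and
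$$t(Dh^T\alpha+Dg^T\beta)+\rho\nabla e=0.$$
Since $\nabla e\ne0$ on $\partial E$, we have $(\alpha,\beta,\gamma,\kappa)\ne0$, and Lemma 3.4 applies. Normalize so that $\kappa'=1$, that is, $2\kappa=t\tau^2$, and write $\rho=t\rho'$. Then

$$\nabla\varphi_\tau(x)+\rho'\nabla e(x)=0,\qquad\rho'\ge0,\qquad\rho'e(x)=0,\qquad2\varphi_\tau(x)=q\tau^2.\tag{3.6}$$

We claim that the multiplier is odd under the following condition:

$(*)$ $\ g_j(x)\ne\tau d_j$ for all $j$; $\ \rho'>0$ if $x\in\partial E$; and $D^2(\varphi_\tau+\rho'e)(x)$ is nonsingular of odd index on $T_x$.

Under $(*)$, the constraint $G_j\le0$ is active exactly for $j\in J_+:=\{j\mid g_j>\tau d_j\}$, and strict complementarity holds. The active gradients other than that of the last constraint are linearly independent, as their $v$- and $w$-components show. So there is just one linear relation.

The space $T$ consists of the vectors $(\xi,v',w',z')$ with
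$$\xi\in T_x,\qquad\tau v'=-Dh\,\xi,\qquad\tau w_j'=-Dg_j\,\xi\quad(j\in J_+).$$
On $T$, the quadratic form of $D^2_y\ell$ equals

$$t\,\xi^TD^2(\varphi_\tau+\rho'e)\,\xi+t\tau^2\Big(\sum_{j\notin J_+}(w_j')^2+\|z'\|^2\Big).$$

Its determinant is therefore negative. Moreover, using the active constraints,

$$D_t\ell=\alpha^T(h-\hat v)+\beta^T\big(g-(w-w^1)\big)=\frac{\|h\|^2+\beta^Tg}{1-t}>0.$$

Here we used that $(h,\beta)\neq0$ and that $g_j>0$ whenever $\beta_j>0$. This proves the claim.

It remains to show that $(*)$ holds for all solutions of (3.6) if $q$ is large. Otherwise there are $q_k\to\infty$, bounded vectors $d_k$ and solutions $(x_k,\tau_k,\rho_k')$ violating $(*)$. Since $q_k\tau_k^2\le2\max_E\varphi$, we have $\tau_k\to0$. We may assume $x_k\to\bar x\in E$.

*Case I: $\bar x\in M$.* By (B1), $\rho_k'=0$ for large $k$. Normalize the nonzero vectors $\big(h(x_k),(g(x_k)-\tau_kd_k)^+\big)$ and pass to a limit. This gives a singular multiplier of $(P)$ at $\bar x$, contrary to (B1).

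*Case II: $\bar x\notin M$.* The $\rho_k'$ are bounded, so $\bar x$ is an infeasible stationary point, and $\rho_k'$ tends to its multiplier. If $\bar x\in\partial E$, that multiplier is positive, so $\rho'_k>0$ and $x_k\in\partial E$ for large $k$. Otherwise $x_k\in\operatorname{int}E$ for large $k$. Since all $g_j(\bar x)\neq0$, the restricted Hessians converge to the one at $\bar x$. Hence $(*)$ holds for large $k$, again a contradiction. □

**Proof of Theorem 1.2(i).** Combine Theorem 3.2 with Lemmas 3.3 and 3.5. □

**Remark 3.6** The EnMFCQ requires, for every $x\in E$, that $Dh(x)$ has full row rank and that there is a $\xi$ with
$$h+Dh\,\xi=0,\qquad g_j+Dg_j\,\xi<0\ \text{ if }g_j\ge0,\qquad \nabla e^T\xi<0\ \text{ if }e=0.$$
It implies the MFCQ on $M\cap E$. It also gives $(\nabla\varphi_\tau+\rho'\nabla e)^T\xi<0$ whenever $\tau\ge0$, $\varphi_\tau(x)>0$, $\rho'\geq 0$ and $\rho'e(x)=0$.

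So there is no infeasible stationary point, (3.6) has no solution, and we may take $q_0=0$. The existence assertions of Theorem 3.5 and Corollary 3.7 in [10] for $P_1(t)$ are therefore special cases of Theorem 1.2(i). For $C^3$ data the pieces of the path are $C^2$, as they are there. □

The next theorem shows that nondegeneracy, and regularity on $(0,1)$, hold generically. Part (b) is an analogue of [10, Corollary 3.8].

**Theorem 3.7**

- (a) *After addition of almost any affine mapping to $(h,g)$, the LICQ holds on $M$ and all infeasible stationary points are nondegenerate.*
- (b) *Let $f,h,g\in C^3$. For almost all $(x^0,w^1,z^0,q)$ satisfying (B2), $P_1(t)$ and $P_3(t)$ are KH-regular with respect to $(0,1)$.*

**Proof.** (a) The affine perturbation varies the value and the Jacobian of $(h,g)$ at a given point arbitrarily and independently. For disjoint index sets $J_+$ and $J_0$ put $p:=(h,g_{J_+})$. On the set $\{p\ne0\}$ consider the system

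$$Dp^Tp+\rho\nabla e=0,\qquad g_{J_0}=0$$

in the unknowns $(x,\rho)$, supplemented by $\rho=0$, by $e=0$, or by both equations. Zero is a regular value of each system as a function of the unknowns and the perturbation.

By Theorem 2.2, for almost all perturbations the overdetermined systems have no solution, and the square ones have nonsingular Jacobians at their solutions. This is nondegeneracy. The same argument applied to the overdetermined systems $p=0$, $Dp^T\nu=0$, $\|\nu\|^2=1$ gives the LICQ.

(b) Fix a face and regard $\mathcal H$ as a function of the parameters as well. Order its rows as follows, and pair them with the variables shown.

| rows | $e$ | $-\mu$ | $H$ | (3.3) | $G$ | (3.2) | (3.4) | (3.1) | last constraint |
|---|---|---|---|---|---|---|---|---|---|
| variables | $x$ or $\eta_e$ | $\mu$ | $v$ | $w$ | $w^1$ | $\alpha$ | $z^0$ | $x^0$ | $q$ |

In the first column we use the direction $\nabla e(x)$ if $e(x)=0$. Otherwise we use the component $\eta_e<0$ of $\eta$, which is then free in the face.

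No row depends on a variable listed to its right, and for $0<t<1$ the diagonal blocks are nonsingular. So zero is a regular value. Theorem 2.2 with $k=2$ applies to each of the finitely many faces. □

## 4 On trapped curves

Throughout this section $x^*$ is a nondegenerate infeasible stationary point of even index, with multiplier $\rho^*$. We construct an objective that leads the stationary points into a small neighbourhood of $x^*$ and does not let them pass from there to $t=1$.

For $x\in E$ let $N_E(x):=\{\rho\nabla e(x)\mid\rho\ge0,\ \rho e(x)=0\}$ be the normal cone. We call two vectors $a_1,a_2$ *opposed at* $x\in E$ if

$$0\in\sigma a_1+(1-\sigma)a_2+N_E(x)\quad\text{for some }\sigma\in[0,1].$$

The set of such triples $(x,a_1,a_2)$ is closed. Hence the property of being nowhere opposed on a compact set survives small perturbations of the vectors and of the points.

The parity of the index enters only through the following lemma.

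**Lemma 4.1** *There are $r>0$, a vector $a\in N_E(x^*)$ and a matrix $R$ with positive definite symmetric part that have the following properties. The closed ball of radius $r$ about $x^*$ misses $M$. The field*
$$X_0(x):=R(x-x^*)-a$$
*and $\nabla\varphi(x)$ are not opposed at any $x\in E$ with $0<\|x-x^*\|\le r$.*

**Proof.** Let $Q$ be the symmetric operator on $T_{x^*}$ given by $D^2(\varphi+\rho^*e)(x^*)$. Let $T_+$ and $T_-$ be its positive and negative spectral subspaces. Since $\dim T_-$ is even, $T_-$ carries an invertible skew-symmetric operator $\Lambda$. Put $R_0:=I\oplus\Lambda$ on $T_+\oplus T_-$.

The operator $\sigma R_0+(1-\sigma)Q$ is invertible for all $\sigma\in[0,1]$. Indeed, it is positive definite on $T_+$. On $T_-$ its symmetric part is negative definite for $\sigma<1$, and it equals $\Lambda$ for $\sigma=1$. By compactness there is an $\varepsilon>0$ such that

$$\sigma(R_0+\varepsilon'I)+(1-\sigma)Q\ \text{ is invertible for all }\sigma\in[0,1],\ \varepsilon'\in[0,3\varepsilon].\tag{4.1}$$

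Let $R:=R_0+\varepsilon I$ on $T_{x^*}$ and $R:=I$ on $T_{x^*}^\perp$. Let $a:=0$ if $x^*\in\operatorname{int}E$, and $a:=\varepsilon\nabla e(x^*)$ otherwise.

If no suitable $r$ exists, there are points $x_k\to x^*$ in $E\setminus\{x^*\}$ with

$$\sigma_kX_0(x_k)+(1-\sigma_k)\nabla\varphi(x_k)+\rho_k\nabla e(x_k)=0,\qquad\rho_k\ge0,\quad\rho_ke(x_k)=0.$$

We may assume that $\sigma_k\to\sigma$ and $(x_k-x^*)/\|x_k-x^*\|\to\xi$.

If $x^*\in\operatorname{int}E$, then $\rho_k=0$ for large $k$. Division by $\|x_k-x^*\|$ gives $(\sigma R+(1-\sigma)Q)\xi=0$ in the limit, contrary to (4.1).

Let $x^*\in\partial E$. Both $X_0(x^*)$ and $\nabla\varphi(x^*)$ are negative multiples of $\nabla e(x^*)$. Hence $\rho_k>0$ and $x_k\in\partial E$ for large $k$, and $\xi\in T_{x^*}$. Since $\nabla e(x)=\nabla e(x^*)+2(x-x^*)$, the equation can be written as

$$\sigma_k(R+2\varepsilon I)(x_k-x^*)+(1-\sigma_k)\nabla(\varphi+\rho^*e)(x_k)\in\mathbb R\,\nabla e(x_k).$$

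Project onto $T_{x_k}$, divide by $\|x_k-x^*\|$ and pass to the limit. We obtain $(\sigma(R_0+3\varepsilon I)+(1-\sigma)Q)\xi=0$, again contrary to (4.1). □

The field $X_0$ need not be a gradient. The next lemma replaces it by a gradient where this matters. Put $\Delta(x):=\frac12\|x-x^0\|_A^2$.

**Lemma 4.2** *For every $x^0\in\operatorname{int}E$ there are $\tilde f\in C^\infty(\mathbb R^n,\mathbb R)$ and bounded open sets $U\subseteq U_1$, with $x^0\in U_1$ and $M\cap\operatorname{cl}U=\emptyset$, such that:*

- (D1) *$\nabla\tilde f$ and $\nabla\Delta$ are not opposed at any point of $E\cap\partial U_1$;*
- (D2) *$0\notin\nabla\tilde f(x)+N_E(x)$ for all $x\in E\cap(\operatorname{cl}U_1\setminus U)$;*
- (D3) *$\nabla\tilde f$ and $\nabla\varphi$ are not opposed at any point of $E\cap\partial U$.*

**Proof.** Write $\mathbb B_r$ for the open ball of radius $r$ about $x^*$.

*Step 1: solution curves of monotone fields.* Let $Y$ be an affine field, strongly monotone with modulus $\alpha_0>0$, with $Y(x^*)=-a$. For $\theta\in[0,\infty)$, the variational inequality
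$$0\in Y(x)+\theta\nabla\Delta(x)+N_E(x)$$
has a unique solution $x_Y(\theta)$. Put $x_Y(\infty):=x^0$. By uniqueness and compactness, $x_Y$ is continuous on $[0,\infty]$, and $x_Y(0)=x^*$. The image $\Gamma_Y$ of $x_Y$ is the set of points at which $Y$ and $\nabla\Delta$ are opposed.

Let $\theta'<\theta<\infty$. Adding the two variational inequalities and using the convexity of $\Delta$, we find

$$\alpha_0\|x_Y(\theta)-x_Y(\theta')\|^2\le(\theta-\theta')\big(\Delta(x_Y(\theta'))-\Delta(x_Y(\theta))\big).\tag{4.2}$$

Thus $\Delta(x_Y(\theta))$ is nonincreasing in $\theta$, and distinct points of $\Gamma_Y$ have distinct values of $\Delta$.

If $x^0=x^*$, then $\Gamma_{X_0}=\{x^*\}$. Apply Theorem 2.3 to $S=\partial\mathbb B_{r/2}$, $S_0=\emptyset$ and $X=X_0$. For small $\delta$, the sets $U=U_1=\psi(\mathbb B_{r/2})$ and any smooth $\tilde f$ that equals $\hat f$ near $\partial U$ have the required properties. From now on let $x^0\ne x^*$.

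*Step 2: a field that is a gradient at the entrance.* The number $\theta_0:=\max\{\theta\mid x_{X_0}(\theta)=x^*\}$ is finite. Take $\theta_1>\theta_0$ close to $\theta_0$, and put
$$x^1:=x_{X_0}(\theta_1)\notin\{x^*,x^0\},\qquad u:=\frac{x^1-x^*}{\|x^1-x^*\|}.$$
The BFGS matrix

$$\tilde R:=I-uu^T+\frac{(Ru)(Ru)^T}{u^TRu}$$

is symmetric and satisfies $\tilde Ru=Ru$. It is positive definite, uniformly over unit vectors $u$. Put

$$f_0(x):=\tfrac12\|x-x^*\|_{\tilde R}^2-a^T(x-x^*),\qquad Y_\chi:=(1-\chi)X_0+\chi\nabla f_0\quad(0\le\chi\le1).$$

The fields $Y_\chi$ have a common modulus $\alpha_0$ that does not depend on $\theta_1$. They agree at $x^*$ and at $x^1$. Hence $x_{Y_\chi}(\theta_1)=x^1$ for all $\chi$.

We fix $\theta_1$ so close to $\theta_0$ that
$$\theta_1\big(\Delta(x^*)-\Delta(x^1)\big)<\alpha_0r^2/4.$$
By (4.2) with $\theta'=0$, every point of $\Gamma_{Y_\chi}$ with $\Delta\ge\Delta(x^1)$ then lies in $\mathbb B_{r/2}$.

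Choose an open set $U^0\subset\{\Delta>\Delta(x^1)\}$ with smooth boundary $S$ such that $\operatorname{cl}U^0\subset\mathbb B_r$ and

$$U^0\cap\mathbb B_{r/2}=\{\Delta>\Delta(x^1)\}\cap\mathbb B_{r/2}.$$

One obtains it by cutting $\{\Delta>\Delta(x^1)\}$ with a transversal sphere about $x^*$ and rounding the corners. Then $x^*\in U^0$, and $\Gamma_{Y_\chi}\cap S=\{x^1\}$ for every $\chi$.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $x^1$, and supported in a small neighbourhood of $x^1$. Put $X(x):=Y_{\chi(x)}(x)$. On $E\cap S$, the fields $X$ and $\nabla\Delta$ are opposed only at $x^1$. If the support is small enough, then $X$ and $\nabla\varphi$ are nowhere opposed on $E\cap S$. This follows from Lemma 4.1, since $Y_\chi(x^1)=X_0(x^1)$ for all $\chi$.

*Step 3: passage to a gradient.* Take a fine triangulation in which $S$ is a subcomplex. Let $S_0$ be a subcomplex of $S$ that is a neighbourhood of $x^1$ in $S$ and near which $\chi=1$. Apply Theorem 2.3, and put $U:=\psi(U^0)$ and $\Gamma:=\Gamma_{\nabla f_0}$. Then
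$$\partial U=S_0\cup\psi(S\setminus S_0).$$
The compact set $\operatorname{cl}(S\setminus S_0)$ does not contain $x^1$, and $\hat f=f_0$ near $S_0$. Consequently, for small $\delta$:

1. $x^*\in U$ and $\operatorname{cl}U\subset\mathbb B_r$;
2. $\nabla\hat f$ and $\nabla\varphi$ are nowhere opposed on $E\cap\partial U$;
3. on $E\cap\partial U$, $\nabla\hat f$ and $\nabla\Delta$ are opposed only at $x^1$;
4. $\Gamma\cap\partial U=\{x^1\}$.

Let $\Gamma^{\rm out}:=x_{\nabla f_0}([\theta_1,\infty])$. By Step 1, $\Gamma\setminus\Gamma^{\rm out}$ is connected and contains $x^*$. It misses $\partial U$, so it lies in $U$.

The compact sets $\Gamma^{\rm out}$ and $\partial U$ meet only at $x^1$, and $\hat f=f_0$ near that point. Hence there is a smooth $\tilde f$ that equals $\hat f$ near $\partial U$ and equals $f_0$ near $\operatorname{cl}W$, for some bounded open set $W\supset\Gamma^{\rm out}$. Put $U_1:=U\cup W$. Then $x^0\in\Gamma\subset U_1$.

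Property (D3) is item 2. For (D1), note that
$$\partial U_1\subseteq(\partial U\setminus W)\cup(\partial W\setminus U).$$
On the first set use item 3. The second set misses $\Gamma$, and $\tilde f=f_0$ near it. Finally, (D2) holds on $\partial U$ by (D3). It holds on $\operatorname{cl}W\setminus U$ because $x^*\in U$ is the only minimizer of the strongly convex function $f_0$ on $E$. □

**Proof of Theorem 1.2(ii).** Take $\tilde f$, $U$ and $U_1$ from Lemma 4.2. There is a $\tau_1>0$ such that (D3) remains true with $\varphi_\tau$ in place of $\varphi$ for all $\tau\in[0,\tau_1]$. Fix any $q$ satisfying (B2) and
$$q\tau_1^2>2\max_E\varphi.$$
For $K>1$ put $t_K:=K^{-1/2}$ and

$$\mathcal N_K:=\{(y,t)\mid x\in U_1,\ t<t_K\}\cup\{(y,t)\mid x\in U\}.$$

This set is open and contains $(y^0,0)$. Its closure contains no feasible point with $t=1$, since $M\cap\operatorname{cl}U=\emptyset$. Each boundary point is of one of the following kinds:

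- (I) $x\in\partial U_1$ and $t\le t_K$;
- (II) $x\in\operatorname{cl}U_1\setminus U$ and $t=t_K$;
- (III) $x\in\partial U$ and $t\ge t_K$.

*Claim.* Let $K$ be large. Suppose that $\|\nabla f-K\nabla\tilde f\|\le1$ on $E$ and that $x^0,w^1,z^0,q$ differ from their given values by at most $1/K$. Then $\Sigma_{\rm stat}$ misses $\partial\mathcal N_K$.

The claim proves the theorem. Indeed, the component of the starting point in $\Sigma_{\rm stat}$ then stays in $\mathcal N_K$, and $K\tilde f$ can be approximated on $E$ by polynomials in the $C^1$ norm.

Suppose that the claim is false. Then there are $K_k\to\infty$, corresponding data, and stationary points $(y_k,t_k)\in\partial\mathcal N_{K_k}$, all of the same kind. We may assume that they converge to a point $(\bar y,\bar t)$. It is feasible for the given parameter values.

*Case 1: $\bar t=0$.* The multipliers $(\alpha_k,\beta_k,\gamma_k,\kappa_k)$ are bounded. Otherwise we could normalize them and pass to the limit in (3.2)–(3.4), which do not involve $f$. Together with $\rho=0$, the limit would be a singular multiplier at $t=0$, contrary to Lemma 3.3. Now (3.1) gives

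$$t_kK_k\nabla\tilde f(x_k)+2\nabla\Delta(x_k)+\rho_k\nabla e(x_k)\to0.$$

Divide by $t_kK_k+2$ and pass to a subsequence. We obtain

$$0\in\sigma\nabla\tilde f(\bar x)+(1-\sigma)\nabla\Delta(\bar x)+N_E(\bar x),\qquad\sigma\in[0,1].$$

For kind (I) this contradicts (D1). For kinds (II) and (III) we have $t_kK_k\ge K_k^{1/2}$, so $\sigma=1$, which contradicts (D2).

*Case 2: $\bar t>0$.* The points are of kind (III). Hence $\bar x\in\partial U$, so $\bar x\notin M$ and $\bar t<1$. Divide (3.1)–(3.4) by $K_k+\|(\alpha_k,\beta_k,\gamma_k,\kappa_k,\rho_k)\|$ and pass to a subsequence. We obtain a nonzero vector $(\sigma,\alpha,\beta,\gamma,\kappa,\rho)$ with $\sigma\ge0$. It satisfies the sign and complementarity conditions, the equations (3.5), and

$$\sigma\bar t\,\nabla\tilde f+\bar t\,(Dh^T\alpha+Dg^T\beta)+\rho\nabla e=0\quad\text{at }\bar x.$$

If $(\alpha,\beta,\gamma,\kappa)=0$, then $\sigma>0$, contrary to (D2). Otherwise Lemma 3.4, with $\tau=(1-\bar t)/\bar t$, gives
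$$Dh^T\alpha+Dg^T\beta=\kappa'\nabla\varphi_\tau(\bar x),\qquad\kappa'>0,\qquad q\tau^2\le2\max_E\varphi.$$
So $\tau<\tau_1$, and $\nabla\tilde f$ and $\nabla\varphi_\tau$ are opposed at $\bar x$. This contradicts the choice of $\tau_1$. □

## 5 Illustrative examples

The EnMFCQ fails in all the examples. We assume (B2) and take $q$ large.

**Example 5.1** (any number of components). Let $\pi$ be a real polynomial of degree $k\ge2$ with $k$ distinct real zeros. Consider the single constraint

$$g(x):=\pi(x_1)^2+x_2^2+\dots+x_n^2-\varepsilon\le0,\qquad0<\varepsilon<\min\{\pi(\theta)^2\mid\pi'(\theta)=0\}.$$

The set $M$ has $k$ components, and $\nabla g\ne0$ on $\{g=0\}$. Let $E$ be a large ball about the origin. Then $g>0$ and $x^T\nabla g>0$ on $\partial E$, so (B1) holds and $\partial E$ carries no infeasible stationary point.

The infeasible stationary points are thus the points $(\theta,0,\dots,0)$ with $\pi'(\theta)=0$. There $\pi\pi''<0$, because $(\pi'/\pi)'<0$. Hence
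$$D^2\varphi=g\cdot\operatorname{diag}(2\pi\pi'',2,\dots,2)$$
has index one. Both embeddings are successful for every objective and every starting point. □

**Example 5.2** (the sphere). Let $n\ge2$ and $h(x)=\|x\|^2-1$, and let $E$ contain the unit sphere in its interior. Since $\nabla\varphi=2h(x)x$, the only infeasible stationary point is the origin. There $D^2\varphi=-2I$, so the index is $n$.

For odd $n$, both embeddings are always successful. For even $n$, every starting point fails for some polynomial objective, even if the starting point is feasible. □

**Example 5.3** (obstacles). Let $n\ge2$ and

$$g_0(x)=\|x\|^2-r_0^2,\qquad g_j(x)=r_j^2-\|x-a_j\|^2,\quad j=1,\dots,k,$$

where $k\ge1$ and the closed balls $\{g_j\ge0\}$, $j\ge1$, are disjoint and lie in $\{g_0<0\}$. Let $E$ be a ball about the origin of radius greater than $r_0$. At most one constraint is violated at any point.

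The infeasible stationary points are the centres $a_j$. They are nondegenerate of index $n$. In $\mathbb R^3$, any number of such obstacles is therefore harmless. In $\mathbb R^2$, a single one destroys the guarantee for every starting point. □

## 6 Concluding remarks

**Remark 6.1** Theorem 3.9 of [10] characterizes success for a given objective by the MFCQ along the closure of the unknown curve. The condition in Theorem 1.2 involves only $h$, $g$ and $E$, and it decides success for all objectives at once. By Theorem 1.2(ii) and Theorem 3.7(b), the failures at an even index include, for $C^3$ constraints, instances that are KH-regular with respect to $(0,1)$. They are not caused by a lack of regularity. □

**Remark 6.2** It is argued in [10] that the multiplier embedding is certain to succeed only for convex problems, because $P_3(0)$ has several stationary points. The additional points come from using the signs of minimization for $z$. With min-max signs the starting point is the only stationary point at $t=0$. For generic constraints and large $q$, the two embeddings then succeed for all objectives on the same class of constraints. This does not contradict Example 4.1 of [10], which uses the other notion of stationarity. □

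**Remark 6.3** Condition (C4) does not involve the objective. The substitution $w\mapsto-w$ turns the feasible sets of the exact penalty embedding $P_2(t)$ of [10] into the sets $M_1(t)$ with $m=0$. Hence the existence assertions of Theorem 1.2(i) extend to $P_2(t)$, provided that its objective is $C^2$ near these sets and has the properties listed in [10, Theorem 1.2(i), (iii)]. We do not claim part (ii) for $P_2(t)$. □

**Remark 6.4** As in [10], the connecting curve may have turning points, so it must be followed with both increasing and decreasing $t$. Its endpoint need not be a local minimizer. Theorem 1.2 leaves open the nongeneric case in which some infeasible stationary points are degenerate and all the nondegenerate ones have odd index. □
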